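# A short proof of uniform FDR control for empirical Bayes multiple testing with binary outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits two empirical Bayes tests for sparse binomial sequences, the adjusted $\ell$-value and $q$-value procedures. Ning (2023) bounded their false discovery rate (FDR) uniformly over sparse parameters. We give a short elementary proof of that theorem, based on the first-order condition for the estimated prior weight and an exchange of two coordinates. The proof needs neither a two-sided concentration bound for the weight nor a division of the signals by strength. It also removes a logarithmic factor from each bound and weakens the assumptions for the $q$-value procedure.

*MSC:* 62G10, 62G20.

*Keywords:* binomial distribution, empirical Bayes, false discovery rate, monotone likelihood ratio, spike-and-slab prior.

## 1. Introduction

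Many screening studies amount to a long list of coin-tossing experiments in which only a few coins are biased. With $m$ binary outcomes for each of $n\ge2$ items, the data reduce to independent counts
$$X_j\sim \mathrm{Bin}(m,\theta_{0,j}),\qquad j=1,\dots,n.$$
The parameter is assumed to lie in
$$l_0[s_n]=\{\theta\in[0,1]^n:\ \#\{j:\theta_j\ne1/2\}\le s_n\},$$
and the $n$ hypotheses $\theta_{0,j}=1/2$ are tested against two-sided alternatives. It is convenient to use the folded counts
$$Y_j=\max(X_j,m-X_j)\in\mathcal Y=\{\lceil m/2\rceil,\dots,m\}.$$

Frequentist theory for spike-and-slab empirical Bayes methods was first developed for Gaussian sequences. Johnstone and Silverman (2004) analyzed the marginal maximum likelihood estimator (MMLE) of the prior weight through its score function. Castillo and Roquain (2020, hereafter CR20) refined that analysis to prove uniform FDR bounds. Precise concentration of the MMLE remains central in later work, such as Abraham, Castillo and Roquain (2022) and Banerjee, Castillo and Villers (2026).

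For binomial data, uniform FDR control is Theorem 1 of Ning (2023). Its proof, the only earlier one we know, follows CR20. It traps the MMLE between the roots of two perturbed expected score equations, with a separate argument when there is no root. This calls for moment estimates of the score in three ranges of signal strength, and for sharp normal approximations to non-centered binomial tails.

### 1.1 The spike-and-slab prior

Under the prior, the coordinates are independent with law $(1-w)\delta_{1/2}+w\,\mathrm{Unif}[0,1]$. A count has mass function $b(x)=\binom mx2^{-m}$ under the spike and $g(x)=1/(m+1)$ under the slab. Put
$$\lambda=g/b,\qquad \beta=\lambda-1>-1 .$$
Both functions are symmetric about $m/2$ and increasing on $\mathcal Y$.

### 1.2 The empirical Bayes approach

The MMLE $\hat w$ maximizes the concave function $\sum_j\log(1+w\beta(Y_j))$ over $[1/n,1]$. In case of a tie we take the smallest maximizer. The derivative of this function is the score
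$$S(w)=\sum_{j=1}^n\frac{\beta(Y_j)}{1+w\beta(Y_j)}.$$
By concavity, for $1/n\le w<1$ we have $\hat w>w$ exactly when $S(w)>0$. Each summand is continuous in $w$ and increasing in $Y_j$. Hence:

- **(P1)** $\hat w$ is a symmetric function of $(Y_1,\dots,Y_n)$, nondecreasing in each coordinate.
- **(P2)** If $\hat w>1/n$, then $S(\hat w)\ge0$.

Our upper bounds use no other property of $\hat w$.

### 1.3 Our contribution

We derive Ning's theorem from one finite-sample inequality, Theorem 2 below. The main steps are these.

- By (P2), the number of rejections is at least about $n\hat w$, up to a remainder involving the sum of $\lambda(Y_j)$ over the accepted coordinates.
- By (P1), the number of false rejections divided by $n\hat w$ has small expectation.
- To bound the remainder, we exchange a rejected null observation with an accepted observation. The exchange can only increase the likelihood, and it moves the factor $\lambda$ onto a null coordinate, where its expectation is explicit.

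The last step handles all signal strengths at once and replaces the moment analysis of the score. The only binomial tails we estimate are those of $\mathrm{Bin}(m,1/2)$.

The first two steps follow the self-consistency and dependency control scheme of Blanchard and Roquain (2008). The second is a version of their Lemma 3.2(i), applied to $\hat w$. The exchange is the classical pairwise interchange property of the likelihood ratio order; see Shanthikumar and Yao (1991). We prove both in the form needed. To our knowledge, combining them with the score equation is new.

### 1.4 Outline of this paper

Section 2 describes the procedures and their thresholds. Section 3 states the FDR bounds, and Section 4 discusses the scope of the method. Complete proofs are in the supplement that follows the references.

### 1.5 Notation

Let $\bar{\mathbf B}(y)=\sum_{x\ge y}b(x)$ and $\bar{\mathbf G}(y)=(m-y+1)/(m+1)$. We use $P_{1/2}$ and $\mathbb E_{1/2}$ for a single folded null count $Y$. Other probabilities and expectations are under $\theta_0$. The symbols $\vee$ and $\wedge$ denote maximum and minimum, and $a_n\gg c_n$ means $c_n/a_n\to0$.

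For tests $\mathsf T=(\mathsf T_1,\dots,\mathsf T_n)\in\{0,1\}^n$, set $\mathcal H_0=\{i:\theta_{0,i}=1/2\}$, $R=\sum_j\mathsf T_j$, and
$$\mathrm{FDP}=\frac{\sum_{i\in\mathcal H_0}\mathsf T_i}{R\vee1},\qquad \mathrm{FDR}(\theta_0,\mathsf T)=\mathbb E\,\mathrm{FDP}.$$

## 2. The $\mathsf{adj}\ell$-value and $q$-value procedures

### 2.1 Defining the procedures

For $y\in\mathcal Y$, the adjusted $\ell$-value of Ning (2023) and the $q$-value (Storey, 2003) are
$$\mathsf{adj}\ell(y;w)=\frac{(1-w)b(y)}{(1-w)b(y)+w\sqrt{2/(\pi m)}},\qquad q(y;w)=\frac{(1-w)\bar{\mathbf B}(y)}{(1-w)\bar{\mathbf B}(y)+w\bar{\mathbf G}(y)}.$$
At level $t\in(0,1)$, the procedures are
$$\mathsf T_j^{\mathsf{adj}\ell}=\mathbf 1\{\mathsf{adj}\ell(Y_j;\hat w)\le t\},\qquad \mathsf T_j^{q}=\mathbf 1\{q(Y_j;\hat w)\le t\}.$$
Write $r=r(w,t)=\dfrac{wt}{(1-w)(1-t)}$, with $r(1,t)=\infty$. Then
$$\mathsf{adj}\ell(y;w)\le t\iff b(y)\le r\sqrt{\tfrac{2}{\pi m}},\qquad q(y;w)\le t\iff \bar{\mathbf B}(y)\le r\,\bar{\mathbf G}(y).\tag{1}$$

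### 2.2 Analyzing the thresholds

We call $\mathsf T$ a *threshold procedure* if $\mathsf T_j=\mathbf 1\{Y_j\ge k(\hat w)\}$ for a deterministic nonincreasing function $k:[1/n,1]\to\mathcal Y\cup\{m+1\}$. Two quantities describe such a procedure:
$$\alpha(w)=P_{1/2}(Y\ge k(w)),\qquad \delta=\mathbb E_{1/2}\big[\lambda(Y)\mathbf 1\{Y<k(1/n)\}\big].\tag{2}$$
The first is the size of the test at weight $w$. Since $\lambda b=1/(m+1)$, the second is the fraction of the counts $0,\dots,m$ that are accepted at weight $1/n$.

**Lemma 1.** *Let $t\in(0,1)$.*

*(a) Both $\mathsf T^{\mathsf{adj}\ell}$ and $\mathsf T^q$ are threshold procedures.*

*(b) If $r=r(w,t)<1/2$, their sizes satisfy*
$$\alpha^q(w)\le r,\qquad \alpha^{\mathsf{adj}\ell}(w)\le\frac{4r}{\sqrt{m\wedge\log(1/(2r))}}.$$

*(c) For both procedures,*
$$\delta\le\frac{1+\sqrt{2m\log(n(m+1)/t)}}{m+1}.$$

## 3. Uniform FDR control for the $\mathsf{adj}\ell$-value and $q$-value procedures

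**Theorem 1.** *Fix $t\in(0,1)$.*

*(i) If $s_n/n\to0$ and $m\gg\log n$, then*
$$\limsup_{n\to\infty}\ \sup_{\theta_0\in l_0[s_n]}\mathrm{FDR}(\theta_0,\mathsf T^q)\le\frac t{1-t}.$$

*(ii) If $s_n\le n^{v_1}$ for some $v_1\in(0,1)$ and $m\gg(\log n)^2$, then*
$$\limsup_{n\to\infty}\ \sqrt{\log n}\sup_{\theta_0\in l_0[s_n]}\mathrm{FDR}(\theta_0,\mathsf T^{\mathsf{adj}\ell})\le\frac{4\sqrt2}{\sqrt{1-v_1}}\cdot\frac t{1-t}.$$

This contains the original result, with explicit constants.

**Corollary 1** (Theorem 1 of Ning, 2023). *Suppose $s_n\le n^{v_1}$ with $v_1\in(0,1)$, and $m\gg(\log n)^2$. For every $t\in(0,4/5]$ and all sufficiently large $n$,*
$$\sup_{\theta_0\in l_0[s_n]}\mathrm{FDR}(\theta_0,\mathsf T^{\mathsf{adj}\ell})\le\frac{K_1t\log\log n}{\sqrt{\log n}},\qquad \sup_{\theta_0\in l_0[s_n]}\mathrm{FDR}(\theta_0,\mathsf T^{q})\le K_2\,t\log(1/t),$$
*where one may take $K_1=1$ and $K_2=23$.*

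**Remark 1.** Theorem 2 of CR20 and Remark 3 of Ning (2023) remove the factor $\log(1/t)$ by changing the procedure so that it rejects nothing when $\hat w$ is small. Theorem 1(i) shows that this change is unnecessary in the binomial model. For the $q$-value procedure, it also confirms the suggestion in Ning's Remark 2 that the condition on $m$ can be weakened.

Theorem 1 follows by inserting Lemma 1 into the next inequality, which holds for all $m$, $n$ and $s$.

**Theorem 2.** *Let $\mathsf T$ be a threshold procedure and let $u\in[1/n,1]$. Suppose $\alpha(w)\le\kappa w$ for all $w\in[1/n,u]$. Then, for every $\theta_0\in l_0[s]$,*
$$\mathrm{FDR}(\theta_0,\mathsf T)\le(1+u)\kappa+2\delta+\frac{2(s+\kappa)}{nu}.$$

As in CR20, how large $n$ must be in Corollary 1 depends on $t$. The next proposition shows that this is unavoidable, and that Theorem 1(i) is sharp to first order as $t\to0$. It is not used in proving the upper bounds.

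**Proposition 1.** *(a) If $t\in(0,1)$ is fixed, $m\gg\log n$ and $\theta_0=(1/2,\dots,1/2)$, then*
$$\liminf_{n\to\infty}\mathrm{FDR}(\theta_0,\mathsf T^q)\ge1-e^{-t/(1-t)}>t.$$

*(b) Let $m=\lceil(\log n)^3\rceil$ and $s_n=\lfloor n^{v_1}\rfloor$ with $v_1\in(0,1)$. There are levels $t_n\to0$ at which both procedures satisfy*
$$\sup_{\theta_0\in l_0[s_n]}\mathrm{FDR}(\theta_0,\mathsf T)\gg t_n\log(1/t_n).$$

## 4. Discussion

The proof explains the two conditions on $m$. The error term $\delta$ is $O(\sqrt{\log(nm)/m})$. This vanishes when $m\gg\log n$, and it is negligible against the rate $1/\sqrt{\log n}$ when $m\gg(\log n)^2$.

The method has limits. It relies on the slab giving little mass to the acceptance region. For a fixed slab in the Gaussian sequence model, the analogue of $\delta$ tends to one, so the argument does not recover the theorems of CR20. The term $\delta$ is also too large to give Ning's separate bound for the unadjusted $\ell$-value. We have not considered false negative rates.

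It would be interesting to find the exact worst-case limit for the $q$-value procedure, which lies between $1-e^{-t/(1-t)}$ and $t/(1-t)$.

## References

Abraham, K., Castillo, I. and Roquain, É. (2022). Empirical Bayes cumulative $\ell$-value multiple testing procedure for sparse sequences. *Electron. J. Stat.* 16. arXiv:2102.00929.

Banerjee, S., Castillo, I. and Villers, F. (2026). Multiple testing with the horseshoe. arXiv:2606.30375.

Blanchard, G. and Roquain, É. (2008). Two simple sufficient conditions for FDR control. *Electron. J. Stat.* 2, 963–992.

Castillo, I. and Roquain, É. (2020). On spike and slab empirical Bayes multiple testing. *Ann. Statist.* 48, 2548–2574.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Johnstone, I. M. and Silverman, B. W. (2004). Needles and straw in haystacks: empirical Bayes estimates of possibly sparse sequences. *Ann. Statist.* 32, 1594–1649.

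Ning, Y.-C. B. (2023). Empirical Bayes large-scale multiple testing for high-dimensional binary outcome data. arXiv:2307.05943.

Shanthikumar, J. G. and Yao, D. D. (1991). Bivariate characterization of some stochastic order relations. *Adv. Appl. Probab.* 23, 642–659.

Storey, J. D. (2003). The positive false discovery rate: a Bayesian interpretation and the $q$-value. *Ann. Statist.* 31, 2013–2035.

---

# Supplement

The only result we quote is the inequality of Hoeffding (1963): if $X\sim\mathrm{Bin}(m,\theta)$ and $a\ge0$, then $P(X-m\theta\ge a)$ and $P(X-m\theta\le-a)$ are each at most $e^{-2a^2/m}$.

## S1. Proof of Lemma 1

**(a)** The function $b$ decreases on $\mathcal Y$. So does $\bar{\mathbf B}/\bar{\mathbf G}$, whose value at $y$ is $m+1$ times the average of $b$ over $\{y,\dots,m\}$. Each condition in (1) therefore defines an upper interval of $\mathcal Y$, possibly empty. This interval grows with $w$, because $r(w,t)$ does.

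**(b)** Write $k=k(w)$. We may assume $k\le m$, since otherwise the size is zero.

For the $q$-value, $\bar{\mathbf B}(k)\le r\bar{\mathbf G}(k)<1/2$ forces $k\ge(m+1)/2$. Hence $\bar{\mathbf G}(k)\le1/2$ and $\alpha^q(w)=2\bar{\mathbf B}(k)\le r$.

For the $\mathsf{adj}\ell$-value, (1) gives $b(k)\le r/\sqrt m$. The ratio $b(y+1)/b(y)=(m-y)/(y+1)$ decreases in $y$. At $y=k$ it equals $1-d$, where
$$d=\frac{2k+1-m}{k+1}\in(0,1].$$
Summing a geometric series,
$$\alpha^{\mathsf{adj}\ell}(w)\le2\bar{\mathbf B}(k)\le\frac{2b(k)}d\le\frac{2r}{d\sqrt m}.\tag{S1}$$
This proves the claim if $d\ge1/2$.

Suppose $d<1/2$, so that $1-d\ge e^{-2d}$. Put $c=\lceil m/2\rceil$ and note that $k-c\le d(k+1)/2\le dm$. For either parity of $m$,
$$b(c)=\binom{2c}{c}4^{-c}\ge\frac1{2\sqrt c}\ge\frac1{2\sqrt m},$$
because $\sqrt c\binom{2c}c4^{-c}$ increases with $c$ and equals $1/2$ at $c=1$. Therefore
$$2r\ge\frac{b(k)}{b(c)}\ge(1-d)^{k-c}\ge e^{-2md^2}.$$
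Thus $d\sqrt m\ge\sqrt{\tfrac12\log(1/(2r))}$, and (S1) gives the claim.

**(c)** Let $x$ be a count accepted at weight $1/n$, and let $y=x\vee(m-x)$. Both $\bar{\mathbf G}(y)$ and $\sqrt{2/(\pi m)}$ are at least $1/(m+1)$. Also $r(1/n,t)\ge t/n$ and $b(y)\le\bar{\mathbf B}(y)$. For either procedure, (1) and Hoeffding's inequality give
$$\frac t{n(m+1)}<\bar{\mathbf B}(y)\le e^{-2(x-m/2)^2/m}.$$
So the accepted counts lie in an interval of length $\sqrt{2m\log(n(m+1)/t)}$. ∎

## S2. Proofs of the upper bounds in Section 3

### S2.1 Proof of Theorem 2

Let $I\subseteq\{1,\dots,n\}$, possibly depending on the data. If $\hat w>1/n$ or $I\neq\emptyset$, then
$$n\le\frac{1+\hat w}{\hat w}\,|I|+\sum_{j\notin I}\lambda(Y_j).\tag{S2}$$
Indeed, $\beta/(1+w\beta)$ is at most $1/w$, and also at most $\beta=\lambda-1$. If $\hat w>1/n$, then (P2) gives
$$0\le S(\hat w)\le\frac{|I|}{\hat w}+\sum_{j\notin I}\big(\lambda(Y_j)-1\big),$$
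which is (S2). If $\hat w=1/n$ and $I\ne\emptyset$, the first term on the right of (S2) already exceeds $n$.

When $\hat w\le u$ and $R\ge1$, apply (S2) to the set of rejected coordinates and multiply by $\mathrm{FDP}/n$. When $\hat w>u$, use $\mathrm{FDP}\le1$. Taking expectations gives
$$\mathrm{FDR}\le\frac{1+u}n\sum_{i\in\mathcal H_0}A_i+\frac1n\sum_{i\in\mathcal H_0}B_i+P(\hat w>u),\tag{S3}$$
where
$$A_i=\mathbb E\,\frac{\mathsf T_i\mathbf 1\{\hat w\le u\}}{\hat w},\qquad B_i=\sum_{j\ne i}\mathbb E\,\frac{\mathsf T_i(1-\mathsf T_j)\lambda(Y_j)}{R\vee1}.$$

**Bounding $A_i$.** Fix $i\in\mathcal H_0$ and condition on $(Y_j)_{j\neq i}$. By (P1), $\hat w$ is then a nondecreasing function $\hat w(y)$ of the value $y$ of $Y_i$. The integrand vanishes outside
$$D=\{y\in\mathcal Y:\ y\ge k(\hat w(y)),\ \hat w(y)\le u\}.$$
If $D$ is nonempty, put $w_*=\hat w(\min D)\in[1/n,u]$. Every $y\in D$ satisfies $y\ge\min D\ge k(w_*)$ and $\hat w(y)\ge w_*$. The conditional expectation is therefore at most $\alpha(w_*)/w_*$, and so
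$$A_i\le\kappa.\tag{S4}$$

**Bounding $B_i$.** Let $f_\theta$ be the mass function of a folded $\mathrm{Bin}(m,\theta)$ count. For $0<\theta<1$,
$$\frac{f_\theta(y)}{f_{1/2}(y)}=\big(4\theta(1-\theta)\big)^{m/2}\cosh\Big(\big(y-\tfrac m2\big)\log\frac\theta{1-\theta}\Big),$$
which is nondecreasing on $\mathcal Y$. Hence
$$f_{1/2}(y)f_\theta(y')\le f_{1/2}(y')f_\theta(y)\qquad\text{whenever }y>y'.\tag{S5}$$
By continuity, (S5) also holds for $\theta\in\{0,1\}$.

Fix $i\in\mathcal H_0$ and $j\ne i$. Let $p$ be the joint mass function of $(Y_1,\dots,Y_n)$, and let $\sigma$ exchange coordinates $i$ and $j$. Write $F(\mathbf y)$ for the value of $\mathsf T_i(1-\mathsf T_j)\lambda(Y_j)/(R\vee1)$ at $\mathbf y\in\mathcal Y^n$.

If $F(\mathbf y)>0$, then $i$ is rejected and $j$ is accepted. Thus $y_i>y_j$, and (S5) gives $p(\mathbf y)\le p(\sigma\mathbf y)$. By (P1), $\sigma$ leaves $\hat w$ and $R$ unchanged and exchanges $\mathsf T_i$ with $\mathsf T_j$. Consequently,
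$$\sum_{\mathbf y}F(\mathbf y)p(\mathbf y)\le\sum_{\mathbf y}F(\mathbf y)p(\sigma\mathbf y)=\sum_{\mathbf y}F(\sigma\mathbf y)p(\mathbf y)=\mathbb E\,\frac{\mathsf T_j(1-\mathsf T_i)\lambda(Y_i)}{R\vee1}.$$
Now sum over $j\neq i$. Since $\sum_j\mathsf T_j/(R\vee1)\le1$ and $k(\hat w)\le k(1/n)$,
$$B_i\le\mathbb E\big[(1-\mathsf T_i)\lambda(Y_i)\big]\le\mathbb E\big[\lambda(Y_i)\mathbf 1\{Y_i<k(1/n)\}\big]=\delta.\tag{S6}$$

**Bounding $P(\hat w>u)$.** Take $I=\{j:\ j\notin\mathcal H_0\text{ or }Y_j\ge k(1/n)\}$. By (S2),
$$\mathbf 1\{\hat w>u\}\le\frac{2|I|}{nu}+\frac1n\sum_{j\in\mathcal H_0}\lambda(Y_j)\mathbf 1\{Y_j<k(1/n)\}.$$
Since $\mathbb E|I|\le s+n\alpha(1/n)\le s+\kappa$, we obtain
$$P(\hat w>u)\le\frac{2(s+\kappa)}{nu}+\delta.\tag{S7}$$

Substituting (S4), (S6) and (S7) into (S3) proves the theorem. ∎

### S2.2 Proof of Theorem 1 and Corollary 1

Put $\tau=t/(1-t)$ and $u=\sqrt{(s_n+1)/n}\to0$. For large $n$ we have $u\in[1/n,1)$ and $r_u:=r(u,t)<1/2$. For $w\le u$,
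$$r(w,t)\le\frac{\tau w}{1-u}\le r_u.$$
By Lemma 1(b), Theorem 2 applies to the two procedures with
$$\kappa^q=\frac\tau{1-u},\qquad \kappa^{\mathsf{adj}\ell}=\frac{4\tau}{(1-u)\sqrt{m\wedge\log(1/(2r_u))}}.$$
Both are bounded in $n$, so $(s_n+\kappa)/(nu)=O(u)$. With Lemma 1(c), this gives
$$\sup_{\theta_0\in l_0[s_n]}\mathrm{FDR}(\theta_0,\mathsf T)\le(1+u)\kappa+O\Big(u+\sqrt{\frac{\log(nm)}m}\Big),\tag{S8}$$
where the implied constant depends only on $t$.

Under the assumptions of (i), the remainder in (S8) vanishes and $\kappa^q\to\tau$. This proves (i).

Under the assumptions of (ii), $u\le\sqrt2\,n^{-(1-v_1)/2}$, so
$$m\wedge\log\frac1{2r_u}\ge(1-o(1))\,\frac{1-v_1}2\log n.$$
Hence $\limsup_n\sqrt{\log n}\,\kappa^{\mathsf{adj}\ell}\le4\sqrt2\,\tau/\sqrt{1-v_1}$. The remainder in (S8) is $o(1/\sqrt{\log n})$, because $u\sqrt{\log n}\to0$ and
$$\frac{\log n\,\log(nm)}m=\frac{(\log n)^2}m+\frac{\log n}{\sqrt m}\cdot\frac{\log m}{\sqrt m}\to0.$$
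This proves (ii).

The first bound of Corollary 1 follows from (ii), since $\log\log n\to\infty$. The second follows from (i), since for $t\le4/5$,
$$\tau\le5t<23\,t\log(5/4)\le23\,t\log(1/t).\qquad∎$$

## S3. Proof of Proposition 1

**(a)** Put $\tau=t/(1-t)$, $r=r(1/n,t)\sim\tau/n$ and $k=k(1/n)$. For large $n$ we have $k>\lceil m/2\rceil$, because $\bar{\mathbf B}(k)\le r\to0$. By Lemma 1(c), $\delta=(2k-m-1)/(m+1)\to0$, so $k/m\to1/2$.

The value $k-1$ is accepted, so $\bar{\mathbf B}(k-1)>r\bar{\mathbf G}(k-1)\sim r/2$. For each fixed $h\ge0$ we have $b(k+h)/b(k-1)\to1$, which implies $b(k-1)=o(\bar{\mathbf B}(k))$. It follows that
$$\alpha(1/n)=2\bar{\mathbf B}(k)\ge(1-o(1))\,\tau/n.$$
When all hypotheses are null, the FDR is the probability of making a rejection. This is at least $1-(1-\alpha(1/n))^n$, which gives the first inequality. The second holds because $e^{-\tau}<1/(1+\tau)=1-t$.

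**(b)** Let $\theta_0$ have $s_n$ coordinates equal to $3/4$ and the others equal to $1/2$. Set
$$w_1=\frac{s_n}{2n},\qquad t_n=\frac{(m+1)2^{-m}}{w_1}\to0.$$
Fix $i\in\mathcal H_0$ and condition on $X_i=m$, which amounts to replacing $\theta_{0,i}$ by $1$. With conditional probability tending to one, the following both hold.

- All $s_n$ signal counts lie in $[0.7m,0.8m]$, by Hoeffding's inequality.
- We have $\hat w\le1/4$, by (S7) applied to the $q$-value procedure at level $1/2$ with $u=1/4$ and $s=s_n+1$.

Work on this event. For an absolute constant $a>0$, each signal count $x$ satisfies $e^{am}2^{-m}\le b(x)\le e^{-am}$. The upper bound gives
$$S(w_1)\ge(1-o(1))\frac{s_n}{w_1}-\frac n{1-w_1}>0,$$
so $\hat w>w_1$. Hence, for large $n$,
$$(m+1)2^{-m}\le r(\hat w,t_n)\le2t_n<e^{am}2^{-m}.$$
By (1), both procedures reject coordinate $i$ and accept every signal, so $\mathrm{FDP}=1$.

Bonferroni's inequality for the events $\{X_i=m,\ \mathrm{FDP}=1\}$, $i\in\mathcal H_0$, now gives
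$$\mathrm{FDR}\ge(1-o(1))(n-s_n)2^{-m}-n^24^{-m}\sim n2^{-m}=\frac{t_ns_n}{2(m+1)}.$$
The claim follows because $\log(1/t_n)\le m$ and $s_n\gg m^2$. ∎
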